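# A Square-Root Threshold for Testing and Solving Monotone Variational Inequalities with Functional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of an approximate solution of a monotone variational inequality is usually measured by the weak (Minty) gap. We determine how many operator calls are needed to test this accuracy, and to attain it under functional constraints. For an operator bounded by 1 on the unit ball of $\mathbb R^n$, distinguishing a gap of at most $\gamma$ at the center from a gap of at least $\Gamma$ costs $\max\{1,1/\tau\}^n$ calls up to polynomial factors, where $\tau=(\Gamma-\gamma)/\sqrt{2\gamma(1-\Gamma)}$. For $\tau>1$ the cost does not depend on the dimension. A similar threshold governs the search for a point whose gap and constraint violation are both at most $\varepsilon$, given that some feasible point has gap at most $\gamma$. In high dimension the optimal number of calls is $\Theta(\varepsilon^{-4})$ for $\gamma\le\varepsilon^2/8$. It is exponential in the dimension once $\gamma$ exceeds a constant multiple of $\varepsilon^2$. The lower bounds hold for randomized methods and need at most one linear constraint. For convex-concave saddle point problems, $O(\varepsilon^{-2})$ calls suffice even when $\gamma$ is of order $\varepsilon/\ln(1/\varepsilon)$, so the two classes are exponentially separated.

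**Keywords:** Variational inequality · Monotone operator · Weak gap · Functional constraints · Mirror descent · Stopping criterion · Lower bounds.

## Introduction

Monotone variational inequalities (VIs) give a common language to convex minimization, zero-sum games and equilibrium problems [7]. For an operator $F$ on a convex compact set $Q$, the standard measure of the quality of a point $\widehat x$ is the weak gap

$$\operatorname{Gap}(\widehat x)=\max_{x\in Q}\langle F(x),\widehat x-x\rangle .$$

Making the gap small is well understood. Mirror descent [5,14] needs $O(\varepsilon^{-2})$ calls for a bounded operator, and extragradient-type methods [10,12,15] need $O(\varepsilon^{-1})$ calls for a Lipschitz one. Evaluating the gap at a given point is a nonconcave maximization problem, and is generally regarded as difficult [7]. Stopping rules therefore use computable upper estimates, such as the accuracy certificates of [13]. For non-monotone operators, deciding whether a point of zero gap exists is coNP-complete [2]. We know of no earlier result on the cost of approximating the gap of a monotone operator.

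For problems with functional constraints, a classical idea is to switch between productive and non-productive steps [16,4]. Recent works such as [19,20,21] treat VIs posed on the feasible set. Alkousa, Stonyakin, Alashqar and Ablaev [1] ask for more: a point that satisfies a constraint $g(\widehat x)\le\varepsilon$ and has gap at most $\varepsilon$ on the whole of $Q$. Their switching algorithms have two stopping criteria. The first guarantees this accuracy, up to constants, but is not shown to be reached. The second is reached after $O(\varepsilon^{-2})$ steps, but leaves an extra error term that need not be small. This raises two questions. What does their problem really cost? And can a stopping criterion recognize a good point?

In this paper we answer both questions.

1. **Testing.** We find the exact exponential rate of the cost of distinguishing $\operatorname{Gap}\le\gamma$ from $\operatorname{Gap}\ge\Gamma$, for all $0<\gamma<\Gamma<1$ (Theorems 1 and 4). For small $\gamma$ the transition from dimension-free to exponential cost occurs at $\Gamma\sim\sqrt{2\gamma}$. Approximating the gap within a factor $2^{n/2}$ is also NP-hard (Theorem 7).
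2. **Solving.** If the problem of [1] has an exact solution, its complexity is $\Theta(\varepsilon^{-4})$ (Theorems 2 and 6). Thus no step sizes or stopping rules can give $O(\varepsilon^{-2})$. If it is only known to have a solution of accuracy $\gamma$, then every accuracy better than $\sqrt\gamma/18$ costs exponentially many calls (Theorem 5).
3. **Saddle points.** Neither obstacle to solving occurs for convex-concave problems (Theorem 8).

Several ingredients are known. The $O(\varepsilon^{-4})$ upper bound for exactly solvable problems is essentially due to Kaushik and Yousefian [9], and Algorithm 2 is a constant-parameter version of their regularization. The test uses Minty's correspondence between monotone and nonexpansive maps [11]. Hiding a feature in a random spherical cap, and searching for it along random directions, is familiar from the approximation of radii of convex bodies [6]. Theorem 6 uses the Nemirovski–Yudin function [14], randomized in the manner of [18], and extends partial data to a monotone operator as in performance estimation [17]. The main new ingredient is a family of monotone operators whose gap encodes the global maximum of an arbitrary nonnegative homogeneous Lipschitz function (Lemma 3).

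The paper is organized as follows. Sect. 1 fixes the setting, Sect. 2 lists three algorithms, and Sect. 3 analyzes them. Sect. 4 contains the lower bounds. Sect. 5 gives a modification for saddle point problems, and Sect. 6 concludes. The proofs of the theorems are in three appendices.

## 1 Fundamentals

Let $Q$ be a convex compact set of diameter $D$ in a finite-dimensional normed space. Let $V$ be the Bregman divergence of a 1-strongly convex prox-function on $Q$, and put $\operatorname{Mirr}_y(d)=\arg\min_{x\in Q}\{\langle d,x\rangle+V(x,y)\}$. We use the standard inequality [5]: if $z=\operatorname{Mirr}_y(hd)$, then

$$h\langle d,y-x\rangle\le \tfrac{h^2}{2}\|d\|_*^2+V(x,y)-V(x,z)\qquad\forall x\in Q. \tag{1}$$

Throughout, $F$ is continuous and monotone on $Q$, with $\|F\|_*\le L_F$. The function $g$ is convex, with subgradients $\|\nabla g\|_*\le M_g$. Several constraints are handled by taking their maximum. The problem of [1] is

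$$\text{find } x^*\in Q\ \text{ with }\ \operatorname{Gap}(x^*)=0\ \text{ and }\ g(x^*)\le0. \tag{2}$$

**Definition 1.** A point $\widehat x\in Q$ is an *$(\varepsilon,\delta)$-solution* if $\operatorname{Gap}(\widehat x)\le\varepsilon$ and $g(\widehat x)\le\delta$. For $\delta=\varepsilon$ it is an *$\varepsilon$-solution*, as in [1]. The problem is *$\gamma$-solvable* if some $x^\circ\in Q$ has $\operatorname{Gap}(x^\circ)\le\gamma$ and $g(x^\circ)\le 0$.

**Definition 2.** A *$(\gamma,\Gamma)$-test* of a point $\widehat x\in Q$ must accept if $\operatorname{Gap}(\widehat x)\le\gamma$ and reject if $\operatorname{Gap}(\widehat x)\ge\Gamma$.

A *method* chooses each query point in $Q$ from the earlier answers and a random seed. It learns $F$ only through its values at these points. It *uses $N$ calls* if no run calls $F$ more than $N$ times. It must succeed with probability at least $2/3$ on every instance. In the lower bounds, $g$ is given to the method in advance.

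The *normalized setting* is Euclidean $\mathbb R^n$ with $L_F=M_g=1$. We write $B$ for the unit ball and $\Pi_Q$ for the projection onto $Q$. For tests we translate and rescale so that $\widehat x=0$ and $Q\subset B$. For $0<\gamma<\Gamma<1$ put

$$\Delta=\Gamma-\gamma,\qquad \tau=\frac{\Gamma-\gamma}{\sqrt{2\gamma(1-\Gamma)}}. \tag{3}$$

**Lemma 1.** Let $e$ be uniform on the unit sphere of $\mathbb R^m$, $m\ge2$, and let $\theta$ be its angle with a fixed nonzero vector. For $0<\sigma\le1$,

$$\frac{2\sigma^{m-1}}{\pi(m-1)}\le \mathbb P(\sin\theta\le\sigma)\le\sigma^{m-1}.$$

*Proof.* The density of $\sin\theta$ on $[0,1]$ is $x^{m-2}(1-x^2)^{-1/2}/I$, where $I=\int_0^{\pi/2}\sin^{m-2}t\,dt\le\pi/2$. For the lower bound use $(1-x^2)^{-1/2}\ge1$. For the upper bound substitute $x=\sigma x'$ and use $1-\sigma^2x'^2\ge1-x'^2$. ∎

## 2 Algorithms for Testing and Solving

The first algorithm approximates the resolvent of $F$ at a set of trial points. It rejects only after finding a point that proves $\operatorname{Gap}(0)>\gamma$.

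**Algorithm 1. Test of the origin** (normalized setting, $0\in Q\subset B$, $n\ge2$).

*Require:* $0<\gamma<\Gamma<1$ and a failure probability $p\in(0,1/3]$.

1. If $\tau>1$, set $\kappa=\Delta(1-1/\tau)/4$ and $\mathcal A=\{0\}$.
2. If $\tau\le1$, set $\kappa=\Delta/(6n)$ and draw $\lceil 9n\tau^{1-n}\ln(1/p)\rceil$ independent uniform unit vectors. Let $\mathcal A$ consist of the points $j\kappa e$, where $e$ is a drawn vector and $j$ is an integer with $0\le j\le1/\kappa$.
3. Set $K=\lceil16\kappa^{-4}\rceil$. For each $\alpha\in\mathcal A$, start from $y_1=0$ and compute
$$y_{k+1}=\Pi_Q\Big(y_k-\frac{F(y_k)+y_k-2\alpha}{4\sqrt K}\Big),\qquad k=1,\dots,K.$$
4. If some queried point satisfies $-\langle F(y_k),y_k\rangle>\gamma$, reject and return it as a *witness*. Otherwise accept.

The second algorithm works in any norm. Unlike the algorithms of [1], it follows $F$ on non-productive steps too, and it averages all iterates.

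**Algorithm 2. Mirror descent for VIs with functional constraints.**

*Require:* $0<\varepsilon\le2L_FD$, $0<\delta\le2M_gD$, and $x_0\in Q$ with $\max_{x\in Q} V(x,x_0)\le R^2$.

1. Set $N=\lceil128(L_FRM_gD/(\varepsilon\delta))^2\rceil$, $h=R/(L_F\sqrt{2N})$ and $\lambda=\varepsilon/(2M_gD)$.
2. For $k=0,\dots,N-1$, put $d_k=F(x_k)$ if $g(x_k)\le0$, and $d_k=F(x_k)+\lambda\nabla g(x_k)$ otherwise. Set $x_{k+1}=\operatorname{Mirr}_{x_k}(hd_k)$.
3. Return $\widehat x=\frac1N\sum_{k<N}x_k$.

The third algorithm uses the test as its stopping criterion.

**Algorithm 3. Switching method with a test** (normalized setting, $Q=B$).

*Require:* $0<4\gamma\le\varepsilon\le\sqrt\gamma$. Start from $x_0=0$ and repeat the following steps.

1. If $g(x_k)>\varepsilon$, put $d_k=\nabla g(x_k)$.
2. Otherwise apply Algorithm 1 to the operator $y\mapsto F(x_k+2y)$ on $(B-x_k)/2$, with thresholds $(\gamma,\varepsilon/2)$ and $p=\varepsilon^4/6$. If it accepts, return $x_k$. If it gives a witness $y$, put $d_k=F(x_k+2y)$.
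3. Set $x_{k+1}=\Pi_B(x_k-\gamma d_k)$.

## 3 Analysis of the Proposed Algorithms

### 3.1 Analysis of Algorithm 1

**Theorem 1.** Algorithm 1 always accepts if $\operatorname{Gap}(0)\le\gamma$. If $\operatorname{Gap}(0)\ge\Gamma$, then:

1. for $\tau>1$, it always finds a witness, using $\lceil2^{12}\Delta^{-4}(1-1/\tau)^{-4}\rceil$ calls;
2. for $\tau\le1$, it finds a witness with probability at least $1-p$, using $O\big(n^6\Delta^{-5}\tau^{1-n}\ln(1/p)\big)$ calls.

The proof is in Appendix 1.

### 3.2 Analysis of Algorithm 2

**Theorem 2.** The output of Algorithm 2 always satisfies $\operatorname{Gap}(\widehat x)\le\varepsilon$. If the problem is $\gamma$-solvable with $\gamma\le\varepsilon\delta/(4M_gD)$, then also $g(\widehat x)\le\delta$.

The proof is in Appendix 1.

*Remark 1.* Take $Q=B$ in the normalized setting, with $x_0=0$. Then $\lceil256\varepsilon^{-4}\rceil$ steps give an $\varepsilon$-solution whenever $\gamma\le\varepsilon^2/8$.

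### 3.3 Analysis of Algorithm 3

**Theorem 3.** On a $\gamma$-solvable problem, Algorithm 3 returns an $\varepsilon$-solution with probability at least $2/3$. It uses at most $\operatorname{poly}(n,1/\varepsilon)\cdot(6\sqrt\gamma/\varepsilon)^n$ calls.

The proof is in Appendix 1.

## 4 Lower Complexity Bounds

All results of this section are in the normalized setting. Theorems 4–7 are proved in Appendix 2.

### 4.1 Testing a point

**Theorem 4.** Let $Q=B$, $n\ge3$, $0<\gamma<\Gamma<1$ and $\tau\le1$. Every $(\gamma,\Gamma)$-test of the origin uses at least $\frac13\tau^{2-n}$ calls. If $\gamma\le1/4$, the same bound holds for $(\gamma/4,\Gamma/4)$-tests that only have to work for 1-Lipschitz operators.

Theorems 1 and 4 together give our main result.

**Corollary 1.** Fix $0<\gamma<\Gamma<1$. Let $N_n$ be the least number of calls of a $(\gamma,\Gamma)$-test of the origin in $B\subset\mathbb R^n$. Then

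$$\lim_{n\to\infty}N_n^{1/n}=\max\left\{1,\ \frac{\sqrt{2\gamma(1-\Gamma)}}{\Gamma-\gamma}\right\}.$$

If the fraction is less than 1, then $N_n$ is bounded independently of $n$.

*Remark 2.* Consider a stopping criterion that rejects all points of gap at least $\varepsilon$ and uses subexponentially many calls. For small $\varepsilon$, it must fail to accept some points whose gap is only about $\varepsilon^2/2$. Since no constraint is involved here, this applies equally to classical VIs. The gap is the Fitzpatrick function [8] of $F$ at $(\widehat x,0)$, so evaluating that function is exponentially hard as well.

### 4.2 Approximately solvable problems

**Theorem 5.** Let $n\ge6$ be even, $B\subset Q\subset\sqrt2B$, and $0<18\varepsilon<\sqrt\gamma\le1/6$. Every method that finds an $\varepsilon$-solution of all $\gamma$-solvable problems uses at least

$$\frac16\Big(\frac{\sqrt\gamma}{18\varepsilon}\Big)^{n/2-2}$$

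calls. This holds even for 1-Lipschitz operators and one fixed affine constraint.

### 4.3 Exactly solvable problems

**Theorem 6.** Let $0<16\varepsilon\le\delta\le1/16$ and $B\subset Q\subset\sqrt2B$. Let $n$ exceed a fixed polynomial in $1/(\varepsilon\delta)$. Every method that finds an $(\varepsilon,\delta)$-solution of all $0$-solvable problems uses at least $\lfloor2^{-18}(\varepsilon\delta)^{-2}\rfloor$ calls. This holds even when $g(x)$ is the first coordinate of $x$.

An $\varepsilon$-solution is also an $(\varepsilon,16\varepsilon)$-solution. Hence Theorems 2, 3, 5 and 6 give the following.

**Corollary 2.** Let $N$ be the least number of calls needed to find an $\varepsilon$-solution of all $\gamma$-solvable problems on $B$. Let $\varepsilon$ be smaller than a suitable absolute constant.

1. If $\gamma\le\varepsilon^2/8$ and $n$ exceeds a fixed polynomial in $1/\varepsilon$, then $N=\Theta(\varepsilon^{-4})$.
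2. If $(36\varepsilon)^2\le\gamma\le\varepsilon/4$ and $n\ge\ln(1/\varepsilon)$ is even, then $\ln N=\Theta\big(n\ln(\sqrt\gamma/\varepsilon)\big)$.

*Remark 3.* Theorem 6 does not contradict the inequalities proved in [1]. It shows that their first stopping criterion cannot always be reached in $O(\varepsilon^{-2})$ steps. It also shows that the extra term under their second criterion cannot be removed. Here it matters that the gap is taken over all of $Q$. If only feasible comparison points are used, switching methods do attain $O(\varepsilon^{-2})$.

### 4.4 Explicitly given operators

**Theorem 7.** Let a 3-Lipschitz monotone operator on $B\subset\mathbb R^n$ be given by a formula with rational constants, arithmetic operations, $\min$, $\max$ and one square root. It is NP-hard to compute a number between $\operatorname{Gap}(0)$ and $2^{n/2}\operatorname{Gap}(0)$.

## 5 Modification for Saddle Point Problems

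Let $Q=Q_u\times Q_v$ be Euclidean and $F=(\nabla_uf,-\nabla_vf)$, where $f$ is convex-concave and continuously differentiable. For $x=(u,v)$ and $x'=(u',v')$ put

$$S(x,x')=f(u,v')-f(u',v).$$

We apply the standard switching scheme to the pair $(x,x')\in Q\times Q$, starting anywhere. Let $h=\varepsilon/(2L_F^2)$ and $h_g=\varepsilon/M_g^2$.

- If $g(x_k)\le\varepsilon$, add $k$ to $I$ and take a projected step of size $h$ against $(\nabla_xS,-\nabla_{x'}S)$. This costs two calls of $F$.
- Otherwise add $k$ to $J$ and take a projected step of size $h_g$ against $(\nabla g(x_k),0)$.

Stop once $\frac\varepsilon2(h|I|+h_g|J|)\ge D^2$, and return the mean $\widehat x$ of the points $x_k$, $k\in I$.

**Theorem 8.** Let the problem be $\gamma$-solvable with $\gamma\le L_FD$. The method stops within $\lceil2D^2\max\{2L_F^2,M_g^2\}/\varepsilon^2\rceil$ steps, and

$$g(\widehat x)\le\varepsilon,\qquad \operatorname{Gap}(\widehat x)\le\varepsilon+2\gamma\Big(1+\ln\frac{L_FD}{\gamma}\Big).$$

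The last term is zero for $\gamma=0$. The proof is in Appendix 3.

*Remark 4.* A product of two unit balls lies between $B$ and $\sqrt2B$. On this domain, take $\gamma=\varepsilon^{3/2}$ with $\varepsilon$ small. Saddle point operators then need $O(\varepsilon^{-2})$ calls, while general monotone operators need exponentially many in $n$. For $\gamma=0$ the comparison is $O(\varepsilon^{-2})$ against $\Omega(\varepsilon^{-4})$.

## 6 Conclusion

We found the exact exponential rate of the cost of testing the weak gap of a monotone operator. For the constrained problem of [1], we showed that the optimal rate is $\Theta(\varepsilon^{-4})$ and that approximate solvability at level $\gamma$ supports only accuracy of order $\sqrt\gamma$ at subexponential cost. For testing, both the threshold and the base of the exponent are exact. For solving, the threshold and the exponent are determined up to absolute constant factors. Our lower bounds are Euclidean, and the sharp thresholds for other norms remain open.

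## Appendix 1: Proofs of the Theorems in Section 3

### Proof of Theorem 1

A witness proves $\operatorname{Gap}(0)>\gamma$, which gives the first claim.

Suppose now that $\operatorname{Gap}(0)\ge\Gamma$. Choose $y_0\in Q$ such that $u_0=F(y_0)$ satisfies $\langle u_0,y_0\rangle\le-\Gamma$. Put

$$\alpha_0=\tfrac12(y_0+u_0),\qquad\beta_0=\tfrac12(y_0-u_0),\qquad r=\|\alpha_0\|.$$

We have $r^2-\|\beta_0\|^2=\langle u_0,y_0\rangle$ and $r^2+\|\beta_0\|^2\le1$. Hence $r^2\le(1-\Gamma)/2$, and

$$r^2+\Gamma\le\|\beta_0\|^2\le1,\qquad 2r\sqrt\gamma\le\Delta/\tau. \tag{4}$$

**Lemma 2.** Step 3 produces a witness for every $\alpha\in B$ that satisfies

$$\|\alpha-\alpha_0\|+\sqrt{\|\alpha\|^2+\gamma}\le\|\beta_0\|-2\kappa. \tag{5}$$

*Proof.* The step directions have norm at most 4. Summing (1) gives, for every $z\in Q$,

$$\frac1K\sum_{k=1}^K\langle F(y_k)+y_k-2\alpha,\,y_k-z\rangle\le\frac4{\sqrt K}\le\kappa^2 .$$

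Let $\bar y$ be the mean of $y_1,\dots,y_K$, and put $\beta=\bar y-\alpha$. The function $y\mapsto\langle y-2\alpha,y-z\rangle$ is convex, so

$$\frac1K\sum_{k=1}^K\langle F(y_k),y_k-z\rangle\le\langle\alpha-\beta,\ \alpha+\beta-z\rangle+\kappa^2. \tag{6}$$

First take $z=y_0$. By monotonicity, the left side of (6) is at least $\langle u_0,\bar y-y_0\rangle$. Substituting $u_0=\alpha_0-\beta_0$ and $y_0=\alpha_0+\beta_0$ gives

$$\|\beta-\beta_0\|^2\le\|\alpha-\alpha_0\|^2+\kappa^2 .$$

With (5), this yields

$$\|\beta\|\ge\|\beta_0\|-\|\alpha-\alpha_0\|-\kappa\ge\sqrt{\|\alpha\|^2+\gamma}+\kappa .$$

Now take $z=0$ in (6). The mean of the numbers $-\langle F(y_k),y_k\rangle$ is at least $\|\beta\|^2-\|\alpha\|^2-\kappa^2$, which exceeds $\gamma$. ∎

We use below that $a^2\le b^2-c$, with $a,c\ge0$ and $0<b\le1$, implies $a\le b-c/2$.

*Case $\tau>1$.* By (4),

$$(r+\sqrt\gamma)^2\le r^2+\Delta/\tau+\gamma\le\|\beta_0\|^2-\Delta(1-1/\tau).$$

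Thus $r+\sqrt\gamma\le\|\beta_0\|-2\kappa$, which is (5) for $\alpha=0$. The number of calls is $K$.

*Case $\tau\le1$.* Call a unit vector $e$ *good* if its angle $\theta$ with $\alpha_0$ satisfies $\theta\le\pi/2$ and $\sin\theta\le(1-1/n)\tau$. If $\alpha_0=0$, call every $e$ good and put $\theta=0$.

By Lemma 1 and $(1-1/n)^{n-1}\ge\exp(-1)$, a random vector is good with probability at least $\tau^{n-1}/(9n)$. So a good vector is drawn with probability at least $1-p$.

For a good $e$, consider

$$\varphi(s)=\|se-\alpha_0\|+\sqrt{s^2+\gamma}.$$

This is the length of the plane path from $(0,-\sqrt\gamma)$ through $(s,0)$ to $(r\cos\theta,r\sin\theta)$. Its minimum is the distance between the endpoints, attained at some $s\in[0,r]$. By (4),

$$(\min\varphi)^2=r^2+2r\sqrt\gamma\sin\theta+\gamma\le\|\beta_0\|^2-\Delta/n .$$

Therefore $\min\varphi\le\|\beta_0\|-3\kappa$. The function $\varphi$ is 2-Lipschitz, and the minimizer lies within $\kappa/2$ of a grid value $j\kappa\le1$. So $\alpha=j\kappa e$ satisfies (5).

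The number of calls is $|\mathcal A|K=O\big(n\tau^{1-n}\ln(1/p)\,\kappa^{-5}\big)$. ∎

### Proof of Theorem 2

Since $\lambda M_g\le L_F$, we have $\|d_k\|_*\le2L_F$. Put $\rho=\varepsilon\delta/(4M_gD)$, so that $\rho\le\varepsilon/2$. Summing (1) gives

$$\frac1N\sum_{k<N}\langle d_k,x_k-x\rangle\le\frac{2\sqrt2L_FR}{\sqrt N}\le\rho\qquad\forall x\in Q. \tag{7}$$

By monotonicity, $\langle d_k,x_k-x\rangle\ge\langle F(x),x_k-x\rangle-\lambda M_gD$. Hence $\operatorname{Gap}(\widehat x)\le\rho+\varepsilon/2\le\varepsilon$.

Now take $x=x^\circ$. The inequality $\operatorname{Gap}(x^\circ)\le\gamma$ gives $\langle F(x_k),x_k-x^\circ\rangle\ge-\gamma$. Convexity gives $\langle\nabla g(x_k),x_k-x^\circ\rangle\ge g(x_k)$. So (7) implies

$$\frac\lambda N\sum_{k<N}\max\{g(x_k),0\}\le\rho+\gamma\le2\rho=\lambda\delta .$$

By convexity, $g(\widehat x)\le\delta$. ∎

### Proof of Theorem 3

The gap at the origin of the rescaled operator is $\operatorname{Gap}(x_k)/2$. A witness $y$ gives a point $z=x_k+2y$ with $\langle F(z),x_k-z\rangle>2\gamma$. Since $\langle F(z),x^\circ-z\rangle\le\gamma$, we get $\langle d_k,x_k-x^\circ\rangle>\gamma$. The same inequality holds in step 1, because $\varepsilon\ge\gamma$.

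Thus each step decreases $\|x_k-x^\circ\|^2$ by more than $\gamma^2$. There are fewer than $\gamma^{-2}\le\varepsilon^{-4}$ steps, and so at most $2\varepsilon^{-4}$ tests. With probability at least $2/3$, none of them accepts a point of gap at least $\varepsilon$. The output is then an $\varepsilon$-solution.

For the thresholds $(\gamma,\varepsilon/2)$ we have $\Delta\ge\varepsilon/4$ and $\varepsilon/(6\sqrt\gamma)\le\tau\le1$. Theorem 1 now bounds the number of calls. ∎

## Appendix 2: Proofs of the Theorems in Section 4

### A family of monotone operators

**Lemma 3.** Let $s>0$, and let $b:\mathbb R^m\to[0,\infty)$ be $2s$-Lipschitz and positively homogeneous of degree one. For $(t,w)\in\mathbb R\times\mathbb R^m$ put

$$h(w)=\sqrt{s^2+\|w\|^2+b(w)},\qquad A_b(t,w)=\big(t-2h(w),\,w\big).$$

Then $h(w)\le s+\|w\|$, and $A_b$ is monotone and 3-Lipschitz. For $x=(t,w)$ and $\widehat x=(\widehat t,\widehat w)$,

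$$\langle A_b(x),\widehat x-x\rangle=s^2+b(w)-h(w)\widehat t+\frac{\widehat t^{\,2}}4+\langle w,\widehat w\rangle-\Big(t-h(w)-\frac{\widehat t}2\Big)^2. \tag{8}$$

*Proof.* Wherever $b$ is differentiable, homogeneity gives $\langle\nabla b(w),w\rangle=b(w)$. At such points,

$$h^2\|\nabla h\|^2=\big\|w+\tfrac12\nabla b\big\|^2=\|w\|^2+b+\tfrac14\|\nabla b\|^2\le h^2 .$$

The function $h$ is locally Lipschitz and this holds almost everywhere, so $h$ is 1-Lipschitz. Together with $h(0)=s$, this gives the bound on $h$ and the Lipschitz constant of $A_b$.

Write $\dot t,\dot w,\dot h$ for the differences of $t,w,h$ between two points $x,x'$. Then

$$\langle A_b(x)-A_b(x'),x-x'\rangle=(\dot t-\dot h)^2+\|\dot w\|^2-\dot h^2\ge0 .$$

Identity (8) follows by completing the square in $t$. ∎

For a unit vector $e$ and $0<\sigma\le1$, we use

$$b_e(w)=2s\max\Big\{0,\ \sigma|\langle e,w\rangle|-\sqrt{1-\sigma^2}\,\big\|w-\langle e,w\rangle e\big\|\Big\}.$$

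This function satisfies the assumptions of Lemma 3. Also $b_e(w)\le2s\sigma\|w\|$, with equality when $w$ is a multiple of $e$.

The function is positive only if the angle $\theta$ between $w$ and $e$ has $\sin\theta<\sigma$. By Lemma 1, for fixed $w$ and uniform $e$,

$$\mathbb P\big(b_e(w)>0\big)\le\sigma^{m-1}. \tag{9}$$

### Proof of Theorem 4

Take $m=n-1$, $s=\sqrt\gamma$ and $\sigma=\tau$.

*Truncation.* We first modify $A_b$ so that its values lie in $B$. Its inverse $C_b(a,w)=(a+2h(w),w)$ is continuous and monotone. For each $x$, the VI with operator $C_b(\cdot)-x$ on the compact set $B$ has a solution $u$ [7]. That is,

$$x=C_b(u)+\lambda u,\qquad u\in B,\quad\lambda\ge0,\quad\lambda=0\ \text{ if }\|u\|<1. \tag{10}$$

Two triples $(x,u,\lambda)$ and $(x',u',\lambda')$ of this kind satisfy

$$\langle x-x',u-u'\rangle\ge\langle\lambda u-\lambda'u',u-u'\rangle\ge\tfrac12(\lambda+\lambda')\|u-u'\|^2 .$$

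If $x=x'$, then either $u=u'$ or $\lambda=\lambda'=0$. In the second case $u=u'$ too, because $C_b$ is injective.

So (10) defines a single-valued monotone operator $F_b(x)=u$ with values in $B$. Its graph is closed, hence it is continuous. It agrees with $A_b$ wherever $\|A_b\|\le1$.

*The two instances.* For $b=0$, (10) and (8) with $\widehat x=0$ give

$$-\langle F_0(x),x\rangle\le-\langle u,C_0(u)\rangle\le s^2=\gamma .$$

So a test must accept $F_0$.

For $b=b_e$, put $r=\sqrt{(1-\Gamma)/2}$. By (3), $b_e(re)=2s\tau r=\Gamma-\gamma$. Thus $H=h(re)$ satisfies $H^2=(1+\Gamma)/2$.

The point $y_0=(H,re)$ and the value $A_{b_e}(y_0)=(-H,re)$ both have norm 1. Hence $F_{b_e}(y_0)=(-H,re)$, and

$$-\langle F_{b_e}(y_0),y_0\rangle=H^2-r^2=\Gamma .$$

So a test must reject $F_{b_e}$.

*Indistinguishability.* Run the test on $F_0$, and let $u_k=(a_k,w_k)$, $k\le N$, be the answers. Draw $e$ uniformly and independently of this run.

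If $b_e(w_k)=0$, then $C_{b_e}(u_k)=C_0(u_k)$. By (10), $F_{b_e}$ then gives the same answer to the $k$-th query. By (9), the two runs with the same seed coincide with probability at least $1-N\tau^{n-2}$. Comparing the rejection probabilities gives $2/3\le1/3+N\tau^{n-2}$.

*Lipschitz operators.* If $\gamma\le1/4$, use $A_b/4$ in place of $F_b$. It is 1-Lipschitz, and on $B$ its norm is at most $(3+2s)/4\le1$. The gaps of the two instances are at most $\gamma/4$ and at least $\Gamma/4$. The same indistinguishability argument applies. ∎

### Proof of Theorem 5

Write $n=2m+2$ and $x=(x^1,x^2)$, where $x^j=(t_j,w_j)\in\mathbb R\times\mathbb R^m$. Put

$$s=\sqrt\gamma,\qquad\sigma=18\varepsilon/s,\qquad c=2s\sigma=36\varepsilon,\qquad g(x)=\tfrac12(t_1+t_2-c).$$

Draw $i\in\{1,2\}$ and a unit vector $e$, uniformly and independently. Let $b_i=b_e$, let the other function $b_j$ be zero, and define

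$$F(x)=\tfrac15\big(A_{b_1}(x^1),A_{b_2}(x^2)\big).$$

This operator is monotone and 1-Lipschitz. On $\sqrt2B$ its norm is at most $\sqrt2(3+2s)/5\le1$.

*Solvability.* Let $x^\circ$ have $t_i=c$ and all other coordinates zero. Then $x^\circ\in B$ and $g(x^\circ)=0$. We have $b_e(w)\le c\|w\|\le c\,h(w)$. So in (8), block $i$ contributes at most $s^2+c^2/4\le2s^2$, and the other block at most $s^2$. Thus $\operatorname{Gap}(x^\circ)\le3\gamma/5$.

*Failure.* Run the method on the operator with $b_1=b_2=0$, and let $\widehat x$ be its output. This output is independent of $(i,e)$. By (9), the run on $F$ is identical with probability at least $1-N\sigma^{m-1}$.

If $g(\widehat x)\le\varepsilon$, then $\min\{\widehat t_1,\widehat t_2\}\le19\varepsilon$. So with probability at least $1/2$, either $g(\widehat x)>\varepsilon$ or $\widehat t_i\le19\varepsilon$.

In the second case, choose $w=\pm e/2$ with $\langle w,\widehat w_i\rangle\ge0$. Let $y$ have block $i$ equal to $(h(w),w)$. Let its other block be $(2s,0)$, which is a zero of $A_0$. Since $h(w)\le2/3$, we have $\|y\|^2\le\frac49+\frac14+\frac19<1$. By (8),

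$$\langle F(y),\widehat x-y\rangle\ge\tfrac15\big(\tfrac c2-h(w)\widehat t_i\big)\ge\tfrac15\big(18-\tfrac{38}3\big)\varepsilon>\varepsilon .$$

The method therefore fails with probability at least $1/2-N\sigma^{m-1}$. This probability is at most $1/3$, so $N\ge\sigma^{1-m}/6$. ∎

### Proof of Theorem 6

We use three standard facts about monotone operators in $\mathbb R^n$ [3].

- Every monotone subset of $\mathbb R^n\times\mathbb R^n$ is contained in the graph of a maximal monotone operator.
- If $M$ is maximal monotone and its domain meets the interior of $B$, then $M+\mathcal N_B$ is maximal monotone. Here $\mathcal N_B$ is the normal cone of $B$.
- If $M$ is maximal monotone and $\lambda>0$, then $(M+\lambda\,\mathrm{Id})^{-1}$ is everywhere defined, single-valued, monotone and Lipschitz.

Let $K=\lfloor2^{-18}(\varepsilon\delta)^{-2}\rfloor$. We may assume $K\ge1$, and we show that $K-1$ calls are not enough. Put

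$$a=8\delta\le\tfrac12,\qquad\mu=\frac{4\varepsilon}\delta\le\tfrac14,\qquad\eta=\min\Big\{\delta,\frac1{4\sqrt K(K+1)}\Big\},\qquad\lambda=\frac\eta2 .$$

The choice of $K$ ensures $\mu a^2/4\le1/(8\sqrt K)$.

Let $e_0$ be the first coordinate vector, so that $g(x)=\langle e_0,x\rangle$. Choose $K+1$ disjoint blocks of $d$ other coordinates. Let $e_j$, $1\le j\le K+1$, have independent uniform entries $\pm d^{-1/2}$ on block $j$ and zeros elsewhere. These vectors are orthonormal. Write $e=e_{K+1}$.

For $1\le k\le K$, define

$$\nu_k(y)=\max_{1\le j\le k}\big(\langle e_j,y\rangle-j\eta\big),\qquad M_k(y)=\mu\big(\langle e_0,y\rangle-a\big)e_0+\tfrac12\partial\nu_k(y).$$

Each $M_k$ is the subdifferential of a finite convex function, hence maximal monotone.

*The instance.* Put

$$x^*=-\frac1{2\sqrt K}\sum_{j=1}^Ke_j-\frac a2e,\qquad y_0=x^*+\frac{e_0+e}4,\qquad u_0=\frac\mu4(e-e_0).$$

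Let $Y$ be the set of all $y$ with $|\langle e_K,y\rangle|\le\eta$ and $|\langle e,y\rangle|\le\eta$. We claim that

$$\mathcal G=\{(y,u):y\in Y,\ u\in M_K(y)\}\cup\{(x^*,0),(y_0,u_0)\}$$

is monotone. The first part is monotone, and $\langle u_0,y_0-x^*\rangle=0$. It remains to compare the two added pairs with a pair $(y,u)$ from the first part.

Write $t=\langle e_0,y\rangle$. We have $\nu_K(y)\ge-(K+1)\eta\ge-1/(4\sqrt K)$ and $\nu_K(x^*)\le-1/(2\sqrt K)$. The subgradient inequality gives

$$\langle u,y-x^*\rangle\ge\mu t(t-a)+\frac1{8\sqrt K}\ge0 .$$

Expanding the inner product, and using $\eta\le a/2$, we also get

$$\langle u-u_0,y-y_0\rangle=\langle u,y-x^*\rangle+\frac\mu4\Big(\frac a2-\langle e,y\rangle\Big)\ge0 .$$

This proves the claim.

For each of the finitely many sign choices, fix a maximal monotone extension $M$ of $\mathcal G$. The domain of $M^{-1}$ contains $0$, so

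$$F=(M^{-1}+\mathcal N_B+\lambda\,\mathrm{Id})^{-1}$$

is a continuous monotone operator with values in $B$. By construction,

$$F(y+\lambda u)=u\qquad\text{whenever }(y,u)\in\mathcal G\text{ and }\|u\|\le1. \tag{11}$$

In particular $F(x^*)=0$, so $\operatorname{Gap}(x^*)=0$. Also $x^*\in B$ and $g(x^*)=0$. Thus the problem is $0$-solvable.

*A simulated run.* Pad the method to exactly $K-1$ queries $x_1,\dots,x_{K-1}$, and call its output $x_K$. Answer the $k$-th query with

$$u_k=(M_k^{-1}+\lambda\,\mathrm{Id})^{-1}(x_k).$$

Then $x_k$ depends only on the seed and on $e_1,\dots,e_{k-1}$. By Hoeffding's inequality, the event

$$|\langle e_j,x_k\rangle|\le\eta/4\qquad\text{for all }1\le k\le K,\ \ k\le j\le K+1 \tag{12}$$

fails with probability at most $2(K+1)^2\exp(-d\eta^2/64)$. This is at most $1/3$ for some $d$ polynomial in $1/(\varepsilon\delta)$.

Assume (12). For $k<K$ put $y=x_k-\lambda u_k$, so that $u_k\in M_k(y)$. The vector $u_k$ is orthogonal to every $e_j$ with $j>k$. Hence $|\langle e_j,y\rangle|\le\eta/4$ for these $j$, and $y\in Y$.

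Next, $\langle e_k,y\rangle\ge-\eta/4-\lambda/2=-\eta/2$, so $\nu_k(y)\ge-(k+\frac12)\eta$. Every piece of $\nu_K$ with index $j>k$ is at most $-(k+\frac34)\eta$ at $y$. Therefore $M_k(y)=M_K(y)$, and $(y,u_k)\in\mathcal G$.

Finally, $|\langle e_0,u_k\rangle|\le\mu|\langle e_0,x_k\rangle-a|\le1/2$, and the remaining part of $u_k$ has norm at most $1/2$. By (11), $F(x_k)=u_k$. So on the event (12), the simulated run is the true run on $F$.

*The output.* Assume (12) and $g(x_K)\le\delta$. The point $z=y_0+\lambda u_0$ lies in $B$, because $\|y_0\|^2\le3/8$ and $\lambda\|u_0\|\le1/32$. By (11), $F(z)=u_0$. Thus

$$\langle F(z),x_K-z\rangle=\frac\mu4\Big(\frac a2+\langle e,x_K\rangle-g(x_K)\Big)-\frac{\lambda\mu^2}8\ge\frac{\mu\delta}2-\frac\varepsilon{16}>\varepsilon .$$

The method therefore fails with probability at least $2/3$ on the random instance. Hence it fails with at least this probability on some fixed instance. ∎

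### Proof of Theorem 7

Take a 3-CNF formula in $m\ge2$ variables. Give the $j$-th variable the value $w_j$, and give its negation the value $-w_j$. Let $\ell(w)$ be the minimum, over the clauses, of the largest value of a literal in the clause.

Apply Lemma 3 with $n=m+1$, $s=2^{-m}$ and $b=2s\max\{0,\ell\}$. This $b$ is positively homogeneous and $2s$-Lipschitz. The formula for $A_b$ has polynomial size.

If $\ell(w)>0$, the signs of $w$ define a satisfying assignment. So for an unsatisfiable formula $b\equiv0$, and (8) gives $\operatorname{Gap}(0)\le s^2$.

For a satisfiable formula, choose $w_j=\pm1/(2\sqrt m)$ according to a satisfying assignment. Then $b(w)=s/\sqrt m$ and $(h(w),w)\in B$. By (8),

$$\operatorname{Gap}(0)\ge s^2\big(1+2^m/\sqrt m\big)>2^{n/2}s^2 .$$

An approximation within the factor $2^{n/2}$ would therefore decide satisfiability. ∎

## Appendix 3: Proof of Theorem 8

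Let $\operatorname{DG}(x)=\max_{x'\in Q}S(x,x')$ be the duality gap. Convexity and concavity give $\langle F(x'),x-x'\rangle\le S(x,x')$. Hence $\operatorname{Gap}\le\operatorname{DG}$.

We first bound $\operatorname{DG}(x^\circ)$, where $x^\circ=(u^\circ,v^\circ)$. Let $y=(u',v^\circ)$ and $y_t=x^\circ+t(y-x^\circ)$. Then

$$f(x^\circ)-f(y)=\int_0^1\langle F(y_t),x^\circ-y\rangle\,dt\le\int_0^1\min\Big\{L_FD,\frac\gamma t\Big\}dt=\gamma\Big(1+\ln\frac{L_FD}\gamma\Big).$$

The same bound holds for $f(u^\circ,v')-f(x^\circ)$. Adding the two gives

$$\operatorname{DG}(x^\circ)\le2\gamma\Big(1+\ln\frac{L_FD}\gamma\Big). \tag{13}$$

The function $S$ is convex in $x$ and concave in $x'$. On productive steps, the direction has squared norm at most $2L_F^2$. On non-productive steps, $\langle\nabla g(x_k),x_k-x^\circ\rangle>\varepsilon$. Sum (1) with the comparison point $(x^\circ,x')$, for any $x'\in Q$. At termination,

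$$h\sum_{k\in I}\big(S(x_k,x')-S(x^\circ,x'_k)\big)\le D^2+\frac{\varepsilon h|I|}2-\frac{\varepsilon h_g|J|}2\le\varepsilon h|I| .$$

The first inequality is strict if $J\ne\emptyset$. It follows that $I\neq\emptyset$.

By convexity, $\operatorname{DG}(\widehat x)\le\operatorname{DG}(x^\circ)+\varepsilon$ and $g(\widehat x)\le\varepsilon$. With (13), this gives the stated accuracy. Each step adds at least $\varepsilon^2/(2\max\{2L_F^2,M_g^2\})$ to the left side of the stopping criterion, which bounds the number of steps. ∎
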